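\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\title{Limits of Index Policies for Power Aware Wireless File Downloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what fraction of the optimal throughput an index policy can guarantee in the file downloading system of Wei and Neely, with $N$ users and $M<N$ servers. Transmissions are on/off, and the request and completion probabilities of each user sum to at most one. An index rule is any deterministic ranking of users by their own parameters. First, with no binding power constraint, the Lyapunov index is shown to guarantee exactly $M/N$. Next, among rules that do not depend on the unit of throughput, the best guarantee valid for all $N$ is shown to be exactly $\kappa_M=1-M^Me^{-M}/M!$. Without this invariance, no index rule exceeds $\kappa_M$ by more than $O(\sqrt{\log M}/M)$, and none exceeds $0.725$ when $M=1$. For $M=1$, a rule that rounds the transmission rates guarantees $0.7$, which is more than $\kappa_1=1-1/e$. A virtual queue extends the guarantees $\kappa_M$ and $0.7$ to an average power constraint, with arbitrarily small loss.
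\end{abstract}

\section{Introduction}

Consider a base station that uses $M$ servers to send files to $N$ users in slotted time. An idle user $n$ requests a file with probability $\lambda_n$ per slot and then becomes active. Each slot of service completes the file with probability $\phi_n$, returning the user to the idle state, and contributes $r_n$ to the weighted throughput. The station must decide which active users to serve, possibly under a limit on average power.

Wei and Neely \cite{wn} treat this restless bandit problem by giving each user a \emph{Lyapunov index}, computed from that user's parameters and a virtual power queue. They prove optimality when there is no power constraint, all rates $r_n$ are equal, and $\lambda_n+\phi_n=1$. The policy then serves the users with the largest $\lambda_n$ and is called Max-$\lambda$. On randomly drawn general instances they report average gaps below $0.1\%$. This raises two questions. Does their index have a comparable worst-case guarantee? If not, does some other index?

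This paper answers both questions for on/off transmissions with $\lambda_n+\phi_n\le1$. An \emph{index rule} is any deterministic ranking of users by their own parameters, and it need not be continuous or computable. It is \emph{scale invariant} if the ranking does not depend on the unit in which the $r_n$ are measured. Its \emph{guarantee} is its worst-case fraction of the optimal throughput when the power constraint does not bind. Define
\[
\kappa_M=1-\frac{M^Me^{-M}}{M!}=1-\frac{1+O(1/M)}{\sqrt{2\pi M}}.
\]
The results are as follows:
\begin{itemize}
\item With $N>M$ users, the guarantee of the Lyapunov index is exactly $M/N$. With equal rates and unrestricted $N$, it is exactly $\kappa_M$. Thus, weakening $\lambda_n+\phi_n=1$ to an inequality already destroys the optimality theorem of \cite{wn} (Theorem~\ref{thm:lyap}).
\item For every $M$, the best guarantee of a scale invariant rule is exactly $\kappa_M$. It is attained by serving the largest rates (Theorems~\ref{thm:maxr} and~\ref{thm:scale}).
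\item No index rule guarantees more than $\kappa_M+O(\sqrt{\log M}/M)$. Hence the least possible worst-case loss is asymptotic to $1/\sqrt{2\pi M}$ (Theorem~\ref{thm:large}).
\item For $M=1$, no index rule guarantees more than $0.725$. Rounding the rates to powers of $0.7$ and breaking ties by Max-$\lambda$ guarantees $0.7$, and so beats every scale invariant rule (Theorems~\ref{thm:one} and~\ref{thm:round}).
\end{itemize}
The two positive guarantees extend to an average power constraint with arbitrarily small loss (Theorem~\ref{thm:power}). The negative results carry over to the full model of \cite{wn}, since that model contains all the examples.

Prior work on index policies includes Whittle's heuristic \cite{whittle} and the approximation algorithms of \cite{gms}. The latter paper also shows that every index policy can lose a constant fraction in a partially observed channel model. Work in \cite{ms} obtains an approximation factor of $1.51$ for the greedy index in a preemptive machine repair model. Theorem~\ref{thm:scale} shows that this index has no factor below $e/(e-1)\approx1.58$ in the present model, where the repair rates $\phi_n$ may differ arbitrarily.

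The downloading system is also a \emph{blocking bandit}, in which an arm becomes unavailable for some time after it is played. For deterministic delays and one server, \cite{basu} places the guarantee of the greedy rule between $1-1/e$ and $3/4$. It also shows that ranking by reward over delay can lose a factor of order $N$, and the first example in Theorem~\ref{thm:lyap} adapts that idea. For bounded random delays, \cite{atsidakou} proves a guarantee of $1/2$ for the greedy rule under general hereditary constraints. The constant $\kappa_M$ comes from the correlation gap of a uniform matroid \cite{yan}, and \cite{pcs} attains it for recharging bandits by rounding a linear program. Theorem~\ref{thm:maxr} uses the same correlation gap argument. The main contributions here are the converse bounds, which apply to whole classes of rules and compare against the true optimum, and the index rule that passes $1-1/e$.

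The rounded rule builds on a classical fact about continuous time finite-source queues: a single server is kept busiest by favoring the users with the shortest idle times \cite{cv,vdw}. Appendix A proves a slotted version that allows for interruptions, using dynamic programming inequalities of the kind in \cite{kv}.

\section{Multi-user file downloading}

Let $F_n(t)\in\{0,1\}$ indicate that user $n$ is active on slot $t$. Let $\alpha_n(t)\in\{0,F_n(t)\}$ indicate that it is served, where $\sum_n\alpha_n(t)\le M$. Given the past and the current decisions, users move independently, and the expected change in $F_n$ is
\begin{equation}\label{eq:drift}
\lambda_n(1-F_n(t))-\phi_n\alpha_n(t).
\end{equation}
Throughput is $\liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_nr_n\E[\alpha_n(t)]$. In the notation of \cite{wn}, $r_n=c_n\overline B_n\phi_n$, where $c_n$ is a weight and $\overline B_n$ is the mean file size. Power is left unconstrained until Section~\ref{sec:power}.

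Assume throughout that $r_n,\lambda_n,\phi_n>0$ and $\lambda_n+\phi_n\le1$. The last condition holds, for example, if idle periods and file service times both average at least two slots. Define the \emph{speed} and the \emph{duty cycle} of user $n$ by
\[
\theta_n=\lambda_n+\phi_n\in(0,1],\qquad x_n=\lambda_n/\theta_n\in(0,1).
\]
The triple $(r_n,x_n,\theta_n)$ is the \emph{type} of the user.

\subsection{Steady state}

Under any decision, the next state has all users active with positive probability. Every stationary policy therefore has a single recurrent class, which is aperiodic. In such a finite Markov decision problem, a stationary randomized policy is optimal among all causal policies, with or without an average cost constraint \cite{altman}. Let $\OPT$ be the optimal throughput.

Random variables without a time argument are in steady state. Put $s_n=\E[\alpha_n]$ and $s(H)=\sum_{n\in H}s_n$ for a set $H$ of users. Write $s^*$ for these quantities under an optimal policy. With $H_z=\{n:r_n>z\}$, throughput equals
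\begin{equation}\label{eq:layers}
\sum_nr_ns_n=\int_0^\infty s(H_z)\,dz.
\end{equation}

\begin{lemma}\label{lem:basic}
Under any stationary policy:
\begin{enumerate}
\item[(a)] $s_n=x_n(1-w_n)$, where $w_n$ is the probability that user $n$ is active and not served.
\item[(b)] $(F_1,\ldots,F_N)$ stochastically dominates a vector of independent Bernoulli variables with means $x_1,\ldots,x_N$.
\end{enumerate}
\end{lemma}
\begin{proof}
The mean of \eqref{eq:drift} is zero, so $\lambda_n(1-s_n-w_n)=\phi_ns_n$. This gives (a).

For (b), give each user a copy that starts idle and is served whenever it is active. On each slot, drive the user and its copy by a common uniform variable, independent across users and slots. Since $\lambda_n\le1-\phi_n\le1-\phi_n\alpha_n(t)$, the user is active whenever its copy is. The copies are independent and have stationary means $x_n$.
\end{proof}

\subsection{Index rules}

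An \emph{index rule} is a total preorder $\succeq$ on types, which may depend on $M$. This includes real-valued and lexicographic indices. On every slot the rule serves the $M$ highest ranked active users, or all active users if there are fewer. Ties go to the smaller user number. The \emph{guarantee} $\rho_M$ of the rule is the infimum of its throughput divided by $\OPT$, over all finite sets of users.

The rule is \emph{scale invariant} if multiplying the rates of two types by the same positive constant never changes their comparison. Three examples are Max-$\lambda$, the Lyapunov index, and the \emph{Max-$r$} rule, which ranks by $r_n$.

The following inequality is used twice. If $f$ is concave on the nonnegative integers, then for all integers $y,S\ge0$:
\begin{equation}\label{eq:chord}
f(y+S)\le f(y)+S\,[f(y+1)-f(y)],
\end{equation}
with equality for $S\in\{0,1\}$.

\begin{theorem}\label{thm:maxr}
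Max-$r$, with any fixed order for ties, has $\rho_M\ge\kappa_M$.
\end{theorem}
\begin{proof}
Let $\psi(m)=\E[\min(M,\Poi(m))]$, where $\Poi(m)$ is Poisson with mean $m$. The function $\psi$ is concave because $\psi'(m)=\Pr[\Poi(m)<M]$. Also $\psi(0)=0$. For a positive integer $m$, a telescoping sum gives
\begin{equation}\label{eq:poisson}
\E[(m-\Poi(m))^+]=\E[(\Poi(m)-m)^+]=m(1-\kappa_m).
\end{equation}
Hence $\psi(M)=M\kappa_M$, and $\psi(m)\ge\kappa_Mm$ for $0\le m\le M$.

The users in $H_z$ have priority over all others, so $s(H_z)=\E[\min(M,\sum_{n\in H_z}F_n)]$. By Lemma~\ref{lem:basic}, this does not increase if the $F_n$ are replaced by independent Bernoulli variables with means $s_n^*\le x_n$. By \eqref{eq:chord}, it does not increase if these are then replaced, one at a time, by Poisson variables with the same means. Thus $s(H_z)\ge\psi(s^*(H_z))\ge\kappa_Ms^*(H_z)$. Now apply \eqref{eq:layers}.
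\end{proof}

\section{Slow users and fast users}

A \emph{cell} is a set of users of one type. Its \emph{load} is the sum of their duty cycles. A large cell can use almost all of its load when it is offered service at a steady rate. However, a fast cell that waits behind a slow one is blocked for long periods, and it cannot recover the requests that it would have made in the meantime. This section quantifies both effects.

\subsection{Time sharing and priority}

\begin{lemma}\label{lem:share}
Suppose every cell has at least $K$ users, and the loads satisfy $a_g\le1$ and $\sum_ga_g\le M$. Then some policy gives each cell $g$ at least $a_g(1-2/\sqrt K)$ services per slot.
\end{lemma}
\begin{proof}
The vector $(a_g)$ is a convex combination of binary vectors with at most $M$ ones. Draw such a vector independently on every slot. Serve one active user in each selected cell that has one.

Consider a cell with $k\ge K$ users, parameters $\lambda,\phi,x,\theta$, and load $a=kx$. Let $Z$ be its number of active users, and let $A$ and $D$ count its requests and completions on a slot. Since $a\phi=(k-a)\lambda$, we have $\E[A-D\mid Z]=\lambda(a-Z)$ when $Z>0$. Since $k\lambda=a\theta\le1$,
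\[
\E[(A-D)^2]\le\E[A^2]+\E[D]\le k\lambda+(k\lambda)^2+k\lambda\le3k\lambda.
\]
The mean drift of $Z^2$ is zero, so $\E[Z^2]\le a\E[Z]+3k/2\le5k/2$. Hence $\E[Z]\le2\sqrt k$. By \eqref{eq:drift}, the cell receives $(\lambda/\phi)(k-\E[Z])\ge a(1-2/\sqrt k)$ services per slot.
\end{proof}

A \emph{ladder} is a sequence of systems with cells $1,\ldots,G$ of fixed sizes and fixed loads $a_g$. The cells have priority in this order, and their speeds satisfy $\theta_g/\theta_{g+1}\to0$ along the sequence. Let $S_g$ be the number of users served in cell $g$, and put $Y_g=S_1+\cdots+S_g$ and $Y_0=0$.

\begin{lemma}\label{lem:ladder}
Along a ladder, for every $g$ and $y$:
\begin{equation}\label{eq:sep}
\E[S_g1\{Y_{g-1}=y\}]\le a_g\Pr[Y_{g-1}=y]+o(1).
\end{equation}
If all $a_g\le1$, and $\xi_g$ are independent Bernoulli variables with means $a_g$, then for every $j\le G$:
\begin{equation}\label{eq:bern}
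\E[Y_j]\le\E[\min(M,\xi_1+\cdots+\xi_j)]+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $I(t)=1\{Y_{g-1}(t)=y\}$. This is a function of the states in the cells before $g$. The probability that it changes on a slot is at most the sum of the speeds of those users, which is $o(\theta_g)$. For a user $n$ in cell $g$, stationarity of $F_nI$ gives
\[
\E[(F_n(t+1)-F_n(t))I(t)]=-\E[F_n(t+1)(I(t+1)-I(t))]=o(\theta_g).
\]
By \eqref{eq:drift} and $F_n\ge\alpha_n$, the left side is at most $\theta_g\E[(x_n-\alpha_n)I]$. Dividing by $\theta_g$ and summing over the cell proves \eqref{eq:sep}.

For $g\le j$ define $f_g(y)=\E[\min(M,y+\xi_{g+1}+\cdots+\xi_j)]$. This function is concave, with increments in $[0,1]$. By \eqref{eq:chord} and \eqref{eq:sep},
\begin{align*}
\E[f_g(Y_g)]&\le\E[(1-a_g)f_g(Y_{g-1})+a_gf_g(Y_{g-1}+1)]+o(1)\\
&=\E[f_{g-1}(Y_{g-1})]+o(1).
\end{align*}
Since $f_j(Y_j)=Y_j$, iterating proves \eqref{eq:bern}.
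\end{proof}

\begin{corollary}\label{cor:ladder}
Suppose that, for all large integers $K$ and $L$, a rule produces a ladder of $ML$ cells in which each cell has load $1/L$, at least $K$ users, and a rate that tends to $1$. Then the infimum of its throughput ratio on these systems is at most $\kappa_M$.
\end{corollary}
\begin{proof}
By \eqref{eq:bern}, the rule earns at most $\E[\min(M,\mathrm{Bin}(ML,1/L))]+o(1)$. By Lemma~\ref{lem:share}, $\OPT\ge M(1-2/\sqrt K)-o(1)$. Take the limit along the ladder, and then let $K,L\to\infty$. The binomial variable converges to $\Poi(M)$, and \eqref{eq:poisson} gives the result.
\end{proof}

\subsection{Performance of the Lyapunov index}

With on/off transmissions of power $p_n$, the index of \cite{wn} is $x_n(Vr_n-Q(t)p_n)^+$, where $V>0$ is a constant and $Q(t)$ is the virtual queue. With no power constraint, $Q(t)=0$ and users are ranked by $r_nx_n$.

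\begin{theorem}\label{thm:lyap}
Over systems with $N>M$ users, the guarantee of the Lyapunov index is exactly $M/N$. Over systems of any size with all $r_n=1$, it is exactly $\kappa_M$.
\end{theorem}
\begin{proof}
The $M$ users with the largest $r_nx_n$ never wait. By Lemma~\ref{lem:basic}(a), they earn at least $(M/N)\sum_nr_nx_n\ge(M/N)\OPT$.

For the converse, take $M$ slow users of type $(\frac{1+\epsilon}{1-\epsilon},1-\epsilon,\eta)$ and $N-M$ fast users of type $(1/\epsilon,\epsilon,1)$. The slow users have the larger index, so $\eta\to0$ gives a ladder. Some slow user is idle with probability at most $M\epsilon$. By \eqref{eq:sep}, throughput is at most $M(1+\epsilon)+NM\epsilon+o(1)$.

Now give priority to the fast users. A user then waits only when some fast user is served, which has probability at most $N\epsilon$. Lemma~\ref{lem:basic}(a) gives $\OPT\ge N(1-N\epsilon)$. Letting $\eta\to0$ and then $\epsilon\to0$ proves the first claim.

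With equal rates, every priority order is a version of Max-$r$, so Theorem~\ref{thm:maxr} gives the lower bound $\kappa_M$. For the converse, let cell $g\in\{1,\ldots,ML\}$ have $K+g$ users, load $1/L$ and speed $\eta^{ML-g}$. The duty cycles decrease with $g$, so the Lyapunov index produces a ladder as $\eta\to0$. Apply Corollary~\ref{cor:ladder}.
\end{proof}

\section{Limits on index rules}

A rule can try to avoid ladders by favoring fast users. The next lemma limits how much rate it can give up to do so.

\begin{lemma}\label{lem:flood}
If types $A$ and $B$ have rates $r_A$ and $r_B$, and $A\succeq B$, then $\rho_M\le r_A/r_B$.
\end{lemma}
\begin{proof}
Take $K$ users of each type, and number those of type $A$ first. By Lemma~\ref{lem:basic}(b), under any stationary policy at least $M$ users of each type are active with probability tending to one as $K\to\infty$. The rule therefore earns $Mr_A+o(1)$, while serving only type $B$ earns $Mr_B-o(1)$.
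\end{proof}

\subsection{Scale invariant rules}

\begin{theorem}\label{thm:scale}
For every $M\ge1$, every scale invariant index rule has $\rho_M\le\kappa_M$. Hence Max-$r$ has guarantee exactly $\kappa_M$, and this is the best in the class.
\end{theorem}
\begin{proof}
Assume $\rho_M>0$. Fix $K,L\ge2$, and write $(r,\theta)$ for the type $(r,1/(KL),\theta)$. Define
\[
\tau(\theta)=\sup\{r:(r,\theta)\preceq(1,1)\}.
\]
By Lemma~\ref{lem:flood}, this set contains $(0,\rho_M)$ and is contained in $(0,1/\rho_M]$. So we can choose speeds $\vartheta_k$ with $\vartheta_{k+1}/\vartheta_k\to0$ such that $\tau(\vartheta_k)$ converges to a positive limit. By the definition of $\tau$, there are rates $r_k^-$ and $r_k^+$ that converge to the same limit and satisfy
\[
(r_k^-,\vartheta_k)\preceq(1,1)\prec(r_k^+,\vartheta_k).
\]
Put $\eta_k=r_{k+1}^+/r_k^-$, so that $\eta_k\to1$. Transitivity and scale invariance give
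\[
(\eta_kr,\vartheta_{k+1})\succ(r,\vartheta_k)\qquad\text{for all }r>0.
\]
For $i=0,\ldots,ML-1$, take a cell of $K$ users of type $(\eta_k\cdots\eta_{k+i-1},\vartheta_{k+i})$, where an empty product is $1$. Each cell has load $1/L$, and the rule ranks the cells from slowest to fastest. As $k\to\infty$ they form a ladder whose rates tend to $1$. Apply Corollary~\ref{cor:ladder}.
\end{proof}

\subsection{Arbitrary rules with many servers}

When $M$ is large, two cells already cause almost the full loss, and no invariance is needed.

\begin{theorem}\label{thm:large}
There is an absolute constant $C$ such that, for every $M\ge2$, every index rule has $\rho_M\le\kappa_M+C\sqrt{\log M}/M$.
\end{theorem}
\begin{proof}
It suffices to treat large $M$. Put $\epsilon=M^{-1/2}$, $b=\lceil\sqrt{2M\ln M}\rceil$ and $m=M-b$. Stirling's bound gives $1-\epsilon\le\kappa_M$, so assume $\rho_M>1-\epsilon$.

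Take $mK$ users of type $(1,1/K,\eta)$ and $bK$ users of type $(1-\epsilon,1/K,1)$. By Lemma~\ref{lem:flood} the first cell has priority, so $\eta\to0$ gives a ladder. We have $\E[S_1]\le m$. From \eqref{eq:sep} and $S_2\le M-Y_1$,
\[
\E[S_2]\le\E[\min(b,M-Y_1)]+o(1)=b-\E[(Y_1-m)^+]+o(1).
\]
By Lemma~\ref{lem:basic}(b), $Y_1$ stochastically dominates $\min(M,\mathrm{Bin}(mK,1/K))$. Splitting the users into $M$ cells of load one, Lemma~\ref{lem:share} gives $\OPT\ge(1-2/\sqrt K)W$, where $W=m+(1-\epsilon)b\le M$. Let $\eta\to0$ and then $K\to\infty$. With $X=\Poi(m)$, this yields
\[
\rho_M\le1-\frac{(1-\epsilon)d}{W}\le1-\frac{(1-\epsilon)d}{M},\qquad d=\E[(X-m)^+]-\E[(X-M)^+].
\]
By \eqref{eq:poisson} and Stirling's formula, the first term of $d$ is $\sqrt{M/(2\pi)}-O(\sqrt{\log M})$. The Chernoff bound gives $\Pr[X\ge M]\le e^{-b^2/(2M)}\le1/M$. By the Cauchy--Schwarz inequality, the second term is then at most $\sqrt{m/M}\le1$. Thus $(1-\epsilon)d=M(1-\kappa_M)-O(\sqrt{\log M})$.
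\end{proof}

\subsection{Arbitrary rules with one server}

\begin{theorem}\label{thm:one}
Every index rule has $\rho_1\le0.725$.
\end{theorem}
\begin{proof}
Put $c=0.725$ and suppose $\rho_1>c$. Fix positive integers $J,K$, let $\omega=c^{-1/J}$, and write $(r,\theta)$ for the type $(r,1/(100K),\theta)$. For $\eta\in(0,1)$ consider the types $(\omega^k,\eta^{k+1})$, $k=0,\ldots,J$. By Lemma~\ref{lem:flood}, the last ranks strictly above the first. So, for some $k$, type $k+1$ ranks strictly above type $k$. With $r=\omega^k$, two more uses of Lemma~\ref{lem:flood} give
\[
(\omega r/c,\eta^{k+3})\succ(\omega r,\eta^{k+2})\succ(r,\eta^{k+1})\succ(cr,\eta^k).
\]
Take cells of these four types with $13K$, $32K$, $32K$ and $23K$ users. Their loads are $0.13$, $0.32$, $0.32$ and $0.23$, which sum to one. The value of $k$ may depend on $\eta$, but consecutive speeds always have ratio $\eta$. So $\eta\to0$ gives a ladder.

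The rates decrease down the ladder. Hence \eqref{eq:layers} and \eqref{eq:bern} bound the throughput by $\sum_gr_ga_g\prod_{i<g}(1-a_i)+o(1)$. Lemma~\ref{lem:share} gives $\OPT\ge(1-2/\sqrt K)\sum_gr_ga_g$. Let $\eta\to0$ and then $J,K\to\infty$:
\[
\rho_1\le\frac{0.13/c+0.87\,(0.32+0.68\cdot0.32+0.68^2\cdot0.23c)}{0.13/c+0.64+0.23c}<\frac{0.7142}{0.986}<c.
\]
This is a contradiction.
\end{proof}

\section{A better index in the single server case}

Theorem~\ref{thm:scale} uses a long ladder of almost equal rates. A rule can prevent such ladders by rounding the rates to a fixed grid. Put $\gamma=0.7$, and say that user $n$ is in \emph{class} $j\in\mathbb Z$ if $\gamma^j<r_n\le\gamma^{j-1}$.

\begin{Alg}[Rounded Max-$\lambda$]\label{alg:round}~
\begin{itemize}
\item On each slot, find the smallest $j$ such that class $j$ has an active user.
\item Serve the active user of that class with the largest $\lambda_n$.
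\end{itemize}
\end{Alg}

\begin{theorem}\label{thm:round}
For $M=1$, the guarantee of Algorithm~\ref{alg:round} is exactly $0.7$.
\end{theorem}

The proof has two parts. The first compares Max-$\lambda$ with the optimal policy on an arbitrary set of users, however that set is interrupted. The second combines these comparisons across classes. It shows that rounding losses and blocking losses together do not exceed $30\%$.

\begin{lemma}\label{lem:maxlambda}
Let $M=1$. Consider a priority policy that orders the users of a set $H$ by nonincreasing $\lambda_n$, with the other users placed anywhere. Let $P_H$ be the probability under this policy that no user of $H$ is active. Then
\[
s(H)\ge s^*(H)\,\big(s(H)+P_H\big).
\]
\end{lemma}
\begin{proof}
Appendix A gives the proof.
\end{proof}

\begin{lemma}\label{lem:numeric}
Let $0\le b_j\le a_j<1$ for $j\ge1$, with finitely many $a_j$ nonzero and $\sum_ja_j\le1$. Let $P_0=1$ and $0\le P_j\le(1-a_j)P_{j-1}$. Put $\ell_j=\gamma b_j-P_jb_j/(1-b_j)$. Then
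\begin{equation}\label{eq:Psi}
\Psi:=\sum_{j\ge1}\gamma^{j-1}\big[0.3(P_{j-1}+\ell_j)+\gamma^2a_j\big]\le1.
\end{equation}
\end{lemma}
\begin{proof}
Appendix B gives the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
A type with rate just above $\gamma$ ranks above a type with rate $1$ and smaller $\lambda$. So $\rho_1\le\gamma$ by Lemma~\ref{lem:flood}.

For the lower bound, multiply all rates by a power of $\gamma$ so that they are at most $1$. This does not change the policy. Let $a_j$ be the value of $s^*$ on class $j$, so that $\sum_ja_j\le1$. Let $P_j$ be the probability under the algorithm that classes $1,\ldots,j$ have no active user. The algorithm serves these classes with probability $1-P_j$. Also $P_j>0$, because the all-idle state can be reached from every state.

Every subset $H$ of class $j$ has $P_H\ge P_j$. With $b=s^*(H)$, Lemma~\ref{lem:maxlambda} therefore gives $b<1$ and
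\begin{equation}\label{eq:subset}
s(H)\ge P_j\,b/(1-b).
\end{equation}
For the whole class, $s(H)=P_{j-1}-P_j$. Hence $a_j<1$ and $P_j\le(1-a_j)P_{j-1}$.

Let $b_j$ maximize $\gamma b-P_jb/(1-b)$ over $[0,a_j]$, and let $\ell_j$ be the maximum. For $\gamma^j\le z<\gamma^{j-1}$, the set $H_z$ consists of the classes before $j$ and a subset of class $j$. By \eqref{eq:subset},
\[
s(H_z)-\gamma s^*(H_z)\ge1-P_{j-1}-\gamma\sum_{i<j}a_i-\ell_j.
\]
This range of $z$ has length $0.3\gamma^{j-1}$. Integrating over $0<z<1$ and using \eqref{eq:layers} gives $\sum_nr_ns_n-\gamma\OPT\ge1-\Psi$. This is nonnegative by Lemma~\ref{lem:numeric}.
\end{proof}

\section{Average power constraints}\label{sec:power}

Now suppose that serving user $n$ costs power $p_n>0$, and that average power must not exceed $\beta>0$. Let $\OPT_\beta$ be the optimal throughput. If all $p_n=1$ and $\beta=M$, the virtual queue of \cite{wn} stays at zero. The preceding upper bounds therefore also apply to indices that depend on this queue.

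In the other direction, the drift-plus-penalty method \cite{neely} transfers any guarantee to the constrained problem. Fix an index rule and $V\ge1$. Use frames of $T=\lceil\sqrt V\rceil$ slots, and set $Q[0]=0$.

\begin{Alg}\label{alg:power}~
\begin{itemize}
\item At the start of frame $k$, compute the net rates $r_n[k]=r_n-Q[k]p_n/V$.
\item During the frame, ignore users with $r_n[k]\le0$. Apply the index rule to the others, using the types $(r_n[k],x_n,\theta_n)$.
\item Set $Q[k+1]=(Q[k]+e[k]-\beta T)^+$, where $e[k]$ is the energy spent in the frame.
\end{itemize}
\end{Alg}

\begin{theorem}\label{thm:power}
If the rule has guarantee $\rho_M$, then Algorithm~\ref{alg:power} meets the power constraint on every sample path and has throughput at least $\rho_M\OPT_\beta-C_0/\sqrt V$. The constant $C_0$ depends on the system but not on $V$.
\end{theorem}
\begin{proof}
No user is served when $Q[k]\ge V\max_nr_n/p_n$. Hence $Q[k]\le V\max_nr_n/p_n+T\sum_np_n$ for all $k$. The energy spent in the first $k$ frames is at most $k\beta T+Q[k]$, which proves the constraint.

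Let $s^*$ now describe an optimal constrained policy. Let $s$ be the steady state service vector of the priority list used in frame $k$. The restriction of $s^*$ to the users with positive net rate is achievable in the system of those users alone, since the others can be simulated. Therefore
\[
\sum_nr_n[k]s_n\ge\rho_M\sum_n(r_n[k])^+s_n^*\ge\rho_M\OPT_\beta-Q[k]\beta/V.
\]
There are finitely many priority lists, and each gives a Markov chain that converges geometrically. So the expected number of services of user $n$ in the frame differs from $Ts_n$ by at most a constant. This constant does not depend on $T$, the list or the initial state. Every served user has $0<r_n[k]\le r_n$. If $R[k]$ is the reward of the frame and $\mathcal H[k]$ is the history before it, it follows that
\[
\E[VR[k]-Q[k]e[k]\mid\mathcal H[k]]\ge VT\rho_M\OPT_\beta-Q[k]\beta T-C_1V.
\]
Also $\frac12(Q[k+1]^2-Q[k]^2)\le C_2T^2+Q[k](e[k]-\beta T)$, where $C_1,C_2$ depend only on the system. Combine these inequalities, take expectations and sum over frames. The throughput is at least $\rho_M\OPT_\beta-C_1/T-C_2T/V$.
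\end{proof}

\section{Conclusions}

This paper has studied the worst-case throughput of index rules for on/off file downloading with $\lambda_n+\phi_n\le1$. The guarantee of the Lyapunov index vanishes as the number of users grows. Removing its duty cycle factor raises the guarantee to $\kappa_M$, and no scale invariant rule does better. For many servers, no index rule improves the leading term of the loss. For one server, the best guarantee lies between $0.7$ and $0.725$, and its exact value remains open. The upper bounds do not cover indices that are randomized, depend on a user's history, or use the parameters of other users.

\section*{Appendix A---Proof of Lemma~\ref{lem:maxlambda}}

Number the users of $H$ in priority order, so that $q_i=1-\lambda_i$ is nondecreasing in $i$. Note that $q_i\ge\phi_i$. Extend each function $v$ on $\{0,1\}^H$ multilinearly to $[0,1]^H$. Then $v(p)$ is the expectation of $v$ under independent Bernoulli coordinates with mean vector $p$. Let $e_i$ be the unit vectors, and put $D_iv=\phi_i\,\partial v/\partial p_i$.

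For a state $F$, let $p_i=F_i+\lambda_i(1-F_i)$. The mean of the next state is $p$ if no user of $H$ is served, and $p-\phi_ke_k$ if user $k$ is served. Define
\[
\mathcal Tv(F)=\max\Big\{v(p),\ \max_{k:F_k=1}\big[1+v(p-\phi_ke_k)\big]\Big\}.
\]
Let $\mathcal C$ be the set of functions $v$ that satisfy:
\begin{enumerate}
\item[(i)] $0\le D_iv\le1$ for all $i$.
\item[(ii)] $D_iv(p)\le D_jv(p)$ whenever $i<j$ and $p_i=p_j=1$.
\end{enumerate}
By multilinearity it suffices to check these conditions at binary points. Serving $k$ has value $1+v(p)-D_kv(p)$. So, for $v\in\mathcal C$ and $F\ne0$, the maximum is attained by serving the first active user.

We claim that $v\in\mathcal C$ implies $\mathcal Tv\in\mathcal C$. If $F_i=1$, replacing $F$ by $F-e_i$ replaces $p$ by $p-q_ie_i$.

\emph{Condition (i).} Let $F_i=1$. The optimal action at $F-e_i$ is also available at $F$, and $v$ is nondecreasing. Hence $D_i\mathcal Tv(F)\ge0$. If the first active user at $F$ is not $i$, serving that user in both states gives $D_i\mathcal Tv(F)\le q_i$. If it is $i$, comparing with no service at $F-e_i$ gives
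\[
D_i\mathcal Tv(F)\le\phi_i+(q_i-\phi_i)D_iv(p)\le q_i\le1.
\]

\emph{Condition (ii).} Let $i<j$ and $F_i=F_j=1$. Let $k\le i$ be the first active user, and put $p'=p-\phi_ke_k$. User $k$ is also first at $F-e_j$, so
\[
D_j\mathcal Tv(F)=q_jD_jv(p')\ge q_iD_jv(p').
\]
If $k<i$, then $D_i\mathcal Tv(F)=q_iD_iv(p')\le q_iD_jv(p')$, as required. If $k=i$, put $p''=p-q_ie_i$ and compare with serving $j$ at $F-e_i$:
\begin{align*}
D_i\mathcal Tv(F)&\le\phi_i\big[v(p')-v(p'')+D_jv(p'')\big]\\
&=(q_i-\phi_i)D_iv(p)+\phi_iD_jv(p'')\\
&\le(q_i-\phi_i)D_jv(p)+\phi_iD_jv(p'')=q_iD_jv(p').
\end{align*}
The last equality holds because $D_jv$ is affine in coordinate $i$ and $q_ip'=(q_i-\phi_i)p+\phi_ip''$. This proves the claim.

For $0<\delta<1$, the contraction $v\mapsto\mathcal T(\delta v)$ preserves the closed set $\mathcal C$, which contains $0$. Its fixed point $v_\delta$ therefore lies in $\mathcal C$, and $0\le(1-\delta)v_\delta\le1$. By (i), $v_\delta-v_\delta(0)$ is bounded uniformly in $\delta$. Taking limits along a subsequence $\delta\to1$ gives $h\in\mathcal C$ and $U\in[0,1]$ with $\mathcal Th=h+U$.

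Return to the full system, and let $F_H(t)$ be the state of $H$. Define
\[
R(t)=\sum_{n\in H}\alpha_n(t)+\E\big[h(F_H(t+1))-h(F_H(t))\mid F(t),\alpha(t)\big].
\]
Under any stationary policy, $R\le U$ and $\E[R]$ is the service rate of $H$. Hence $s^*(H)\le U$. Under the given priority policy, $R=U$ when a user of $H$ is served, and also when no user of $H$ is active. These disjoint events have probabilities $s(H)$ and $P_H$. On all other slots $R\ge0$, because no file of $H$ completes and $h$ is nondecreasing. Thus $s(H)\ge U(s(H)+P_H)$, which proves the lemma.

\section*{Appendix B---Proof of Lemma~\ref{lem:numeric}}

Let $\pi_j=\prod_{i\le j}(1-a_i)$ and $m_j=1-\sum_{i\le j}a_i$, so that $0\le m_j\le\pi_j$. The sequence $P_j/\pi_j$ starts at $1$ and is nonincreasing. It is therefore a mixture of the sequences $1\{j\le J\}$, with $J\in\{0,1,\ldots,\infty\}$. For fixed $a_j$ and $b_j$, the sum $\Psi$ is affine in $(P_j)$. So it suffices to treat $P_j=\pi_j1\{j\le J\}$.

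For finite $k\le J$ define
\[
X_k=\sum_{j>k}\gamma^{j-1-k}\big[0.3(P_{j-1}+\ell_j)+\gamma^2a_j\big]-P_k.
\]
We prove by backward induction that $X_k\le B(P_k,m_k)$, where
\[
B(P,m)=\begin{cases}0.3(1-P)-0.05(1-P)^2&\text{if }P\ge\gamma,\\(\gamma-P)m+Pm^2/4&\text{if }P<\gamma.\end{cases}
\]
This suffices, since it gives $\Psi-1=X_0\le B(1,1)=0$.

Note that $B\ge0$. If $J$ is finite, then $X_J\le\gamma(m_J-P_J)\le0$. If $J=\infty$, then $X_k=0$ for all large $k$. This starts the induction. For $k<J$,
\[
X_k=0.3\ell_{k+1}+0.7\big[(\gamma-P_k)a_{k+1}+X_{k+1}\big].
\]
It remains to show that
\begin{equation}\label{eq:step}
0.3\ell+0.7\big[(\gamma-P)a+B(P',m')\big]\le B(P,m)
\end{equation}
whenever $0\le b\le a\le m\le P\le1$ and $a<1$, where
\[
P'=P(1-a),\qquad m'=m-a,\qquad\ell=\gamma b-P'b/(1-b).
\]
Put $u=1-P$. We use the following consequence of the arithmetic-geometric mean inequality, valid for $A,D\ge0$:
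\begin{equation}\label{eq:amgm}
Ab-\frac{Db}{1-b}=A+D-A(1-b)-\frac{D}{1-b}\le(\sqrt A-\sqrt D)^2.
\end{equation}

\emph{Case 1: $P'\ge\gamma$.} Here $\ell\le0$. Put $u'=1-P'=a+u(1-a)$. Then $a\le u'\le0.3$, and so $a\le u'-0.7u$ and $0.09u\ge0.3uu'$. The right side of \eqref{eq:step} minus the left side is at least
\[
0.09u-0.05u^2-0.49ua+0.035u'^2\ge0.293u^2-0.19uu'+0.035u'^2.
\]
This is nonnegative because $0.19^2<4\cdot0.293\cdot0.035$.

\emph{Case 2: $P<\gamma$.} Put $c=(1+\sqrt{1-a})^{-2}$. Applying \eqref{eq:amgm} with $A=P$ and $D=P'$ gives $\ell\le(\gamma-P)a+Pca^2$. So the left side of \eqref{eq:step} is at most
\[
(\gamma-P)(a+0.7m')+P\big[0.3ca^2+0.7am'+0.175(1-a)m'^2\big].
\]
Since $m=a+m'$, it suffices to show that
\[
(0.25-0.3c)a^2-0.2am'+(0.075+0.175a)m'^2\ge0.
\]
For $a\le0.5$, the coefficients of $a^2$ and $m'^2$ are at least $0.14$ and $0.075$. For $0.5<a\le0.7$, they are at least $0.12$ and $0.16$. In both ranges their product exceeds $0.01$, so the expression is nonnegative.

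\emph{Case 3: $P'<\gamma\le P$.} The value $B(P',m')$ increases with $m'$, and $B(P,m)$ does not depend on $m$. So we may take $m=P$. Then
\[
(\gamma-P)a+B(P',m')=-0.3P+P'(1-m'/2)^2.
\]
By \eqref{eq:amgm}, it suffices to prove
\begin{equation}\label{eq:cross}
0.3(\sqrt\gamma-\sqrt{P'})^2+0.7P'(1-m'/2)^2\le0.21+0.09u-0.05u^2.
\end{equation}
If $P'\le1/4$, the left side is at most $0.21+\sqrt{P'}(\sqrt{P'}-0.6\sqrt\gamma)\le0.21$, and \eqref{eq:cross} follows.

Suppose $P'>1/4$. Put
\[
v=1-a,\qquad v_0=\frac{2+u}{3},\qquad z=P(v_0-v),\qquad y=\gamma-Pv_0=\frac{0.1+u+u^2}{3}.
\]
Then $2-m'=3v_0-v$ and $\gamma-P'=y+z$. Also $v=P'+uv\le0.7+u$, so $0.175(4v_0-v)\ge0.175(8/3-0.7)>0.34$. Hence
\begin{align*}
0.7P'(1-m'/2)^2&=0.175Pv(3v_0-v)^2\\
&=0.7Pv_0^3-0.175P(v_0-v)^2(4v_0-v)\le0.7Pv_0^3-0.34z^2.
\end{align*}
Next, $(\sqrt\gamma+\sqrt{P'})^2/0.3>5.95>3+1/0.34$. The Cauchy--Schwarz inequality gives
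\[
0.3(\sqrt\gamma-\sqrt{P'})^2\le\frac{(y+z)^2}{3+1/0.34}\le\frac{y^2}{3}+0.34z^2.
\]
The left side of \eqref{eq:cross} is thus at most $0.7Pv_0^3+y^2/3$. Subtracting this from the right side and multiplying by $27$ leaves
\[
(0.06-0.57u+1.65u^2)+(1.5u^3-0.3u^4).
\]
The first bracket is positive because $0.57^2<4\cdot0.06\cdot1.65$. The second is nonnegative for $0\le u\le0.3$. This proves \eqref{eq:cross} and completes the induction.

\end{document}
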